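# The Least Noise for Propose-Test-Release under Rényi Differential Privacy, with an Application to Robust Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Propose-Test-Release (PTR) inspects the data privately before deciding how much noise to add. Existing analyses fix a test and bound its privacy loss. We ask how little noise *any* test can justify, for a given function on a given dataset. Under $(\alpha,\varepsilon)$-Rényi differential privacy the answer is governed by a new quantity, the *discounted sensitivity* $V_\alpha(S)$, which solves a Bellman equation with discount factor $1-1/\alpha$. Every PTR mechanism with a Gaussian release has expected noise variance at least $\alpha V_\alpha(S)/(2\varepsilon)$ on every dataset $S$. One mechanism attains this bound on all datasets at once, within a factor $1+O(\log\Lambda/\Lambda)$, where $\Lambda=(\alpha-1)\varepsilon\ge4$. The order of this excess is optimal. The mechanism needs no proposed bound and no finite global sensitivity, and its guarantee does not depend on the dimension. In high dimension the lower bound extends to arbitrary spherically symmetric noise and, for worst-case functions, to all mechanisms. As an application, we compute $V_\alpha$ in closed form for the trimmed sum used in robust SGD.

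## 1 Introduction

Differential privacy limits what a released statistic can reveal about one record. For a vector-valued function $f$, the usual method adds Gaussian noise scaled to the global sensitivity $\mathbb{GS}_f$. Variance $\alpha\,\mathbb{GS}_f^2/(2\varepsilon)$ gives $(\alpha,\varepsilon)$-Rényi differential privacy (RDP) [Mir17].

Robust statistics are much less sensitive on typical data than in the worst case. Propose-Test-Release [DL09] exploits this by testing whether the data are far from every dataset whose local sensitivity exceeds a proposed bound. Wang, Mahloujifar, Wang, Jia and Mittal [WMW+22] bounded the RDP of such a scheme, with a Laplace test, two Gaussian noise levels and finite global sensitivity. They observed that RDP charges for an *average* over the outcomes of the test. A noise level that is too small can therefore be used, provided it is used rarely enough.

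This observation does not depend on the test or on the number of noise levels, and it suggests a question. *Over all ways of choosing the noise level, what is the least noise possible on a particular dataset, and can one mechanism achieve it on every dataset?* There is no obvious reason for such a mechanism to exist, since favoring one dataset might require adding noise on others.

**Technical Overview.** We show that the formula for the Gaussian mechanism remains correct when $\mathbb{GS}_f^2$ is replaced by

$$V_\alpha(S)=\sup_{S=S_0\sim S_1\sim\cdots}\ \frac1\alpha\sum_{j\ge0}\Big(1-\frac1\alpha\Big)^j\,\|f(S_{j+1})-f(S_j)\|^2 ,$$

where the supremum is over walks through adjacent datasets. This is the largest mean squared step of $f$ over a horizon of about $\alpha$ changes to the data.

The lower bound (Theorem 4.3) applies Hölder's inequality along a walk, keeping the privacy cost of the release at every step. The matching mechanism (Theorem 4.4) publishes a randomly rescaled $V_\alpha(S)$ and uses it as the variance. It does not divide the budget between the test and the release. The Bellman equation forces $f$ to move little on exactly those adjacent pairs where $V_\alpha$ moves much, so the two costs never peak together. We also show that the remaining gap has the optimal order (Theorem 4.5). Finally, we extend the lower bound beyond Gaussian noise and published tests (Theorems 4.8 and 4.9).

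**Applications in ML.** Privacy accounting for SGD needs RDP bounds at many orders. A variant of the mechanism has a closed-form RDP curve close to that of the Gaussian mechanism (Theorem 4.7). For the trimmed sum of [WMW+22], $V_\alpha$ is a geometrically weighted average of the squared norms of the discarded gradients and the squared clipping threshold (Theorem 5.1).

## 2 Related Work

The closest work is [WMW+22], whose averaging calculation underlies our identity (A1). Generalized PTR [RZW23] and private upper bounds on local sensitivity [Vad17, §3.4] permit other tests. They give approximate differential privacy and add the cost of the test to that of the release. These works give no lower bound over all tests.

Smooth sensitivity [NRS07] also discounts distant datasets, but it takes a maximum where we take a sum. Section 4.1 shows that no choice of its parameter captures the optimal noise. Scalar Rényi analyses appear in [PSM+18, BDRS18, BS19]. We borrow from [BS19] the idea of randomizing the noise scale, and that paper also studies scalar Student noise. The use of doubly exponential tails at bounded Rényi orders goes back to [BDRS18].

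Vector-valued RDP mechanisms whose Gaussian variance is a deterministic function of the data appear in [HMB23, QXY26]. In dimension $d$, such a variance can change by at most a factor $e^{2\sqrt{\varepsilon/d}}$ between neighbors, because a ratio $q\ge1$ costs KL divergence at least $\frac d2(q-1-\log q)\ge\frac d4\log^2q$. The discount that these mechanisms give to a distant instability therefore vanishes as $d$ grows, while ours is independent of $d$.

Asi and Duchi [AD20] study instance optimality through a local modulus of continuity, up to constant or logarithmic factors. Harrison and Manurangsi [HM26] find optimal release probabilities for partition selection under approximate RDP. We know of no earlier result that identifies the optimal PTR noise for every function and dataset, even up to a constant factor.

## 3 Background

**Datasets and sensitivity.** Datasets are finite multisets, and $S\sim S'$ means that they differ by adding or removing one record. Throughout, $f$ is a nonconstant function with values in $\mathbb R^d$, and $\ell(S,S')=\|f(S)-f(S')\|_2$. The local and global sensitivities are $\mathbb{LS}_f(S)=\sup_{S'\sim S}\ell(S,S')$ and $\mathbb{GS}_f=\sup_S\mathbb{LS}_f(S)$. A *$t$-smooth bound* is a function $B\ge\mathbb{LS}_f$ with $B(S')\le e^tB(S)$ whenever $S\sim S'$. The smallest one is the smooth sensitivity $\mathbb{SS}_t$.

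**Rényi Differential Privacy.** For distributions $P,Q$ with densities $p,q$, let
$$E_\alpha(P\|Q)=\int p^\alpha q^{1-\alpha},\qquad D_\alpha=\frac{\log E_\alpha}{\alpha-1}.$$
A mechanism $\mathcal M$ is $(\alpha,\varepsilon)$-RDP if $D_\alpha(\mathcal M(S)\|\mathcal M(S'))\le\varepsilon$ for all $S\sim S'$. Two Gaussians with covariance $\sigma^2I$ and means at distance $\ell$ have $D_\alpha=\alpha\ell^2/(2\sigma^2)$. For $\alpha>1$ and $\varepsilon>0$ we write

$$\gamma=1-\frac1\alpha,\qquad c=\frac{\alpha(\alpha-1)}2,\qquad \Lambda=(\alpha-1)\varepsilon .$$

The standard conversion [Mir17] turns $(\alpha,\varepsilon)$-RDP into $\big(\varepsilon(1+\log(1/\delta)/\Lambda),\delta\big)$-DP. Large $\Lambda$ is thus the regime in which this conversion loses little, and it is compatible with small $\varepsilon$.

## 4 Propose-Test-Release and Discounted Sensitivity

We place no restriction on the test.

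**Definition 4.1.** A *PTR mechanism* for $f$ draws $\sigma\in(0,\infty]$ from an arbitrary distribution depending on $S$. It publishes $\sigma$ and, if $\sigma<\infty$, also $f(S)+\mathcal N(0,\sigma^2I_d)$.

The mechanism analyzed in [WMW+22] publishes its noisy test statistic, so it has this form after post-processing. If its fallback releases a different function, we count the fallback as $\sigma=\infty$.

### 4.1 Discounted Sensitivity

**Definition 4.2.** A walk $\pi=(S_0\sim\dots\sim S_k)$ with steps $\ell_j=\ell(S_j,S_{j+1})$ has value
$$v(\pi)=\frac1\alpha\sum_{j<k}\gamma^j\ell_j^2 .$$
The *discounted sensitivity* $V_\alpha(S)$ is the supremum of $v(\pi)$ over finite walks starting at $S$. We put
$$\sigma_*^2(S)=\frac{\alpha V_\alpha(S)}{2\varepsilon}=\frac{cV_\alpha(S)}{\Lambda}.$$

Splitting off the first step gives the Bellman equation
$$V_\alpha(S)=\sup_{S'\sim S}\big\{\ell(S,S')^2/\alpha+\gamma V_\alpha(S')\big\}.$$
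In particular, $V_\alpha$ is positive, and it is finite everywhere or nowhere. Call a positive finite function $V$ a *discounted bound* if

$$V(S)\ge \ell(S,S')^2/\alpha+\gamma V(S')\qquad\text{for all }S\sim S'. \tag{1}$$

By induction on the length of a walk, every discounted bound is at least $V_\alpha$.

A walk may cross one edge back and forth, so $\mathbb{LS}_f(S)^2\le V_\alpha(S)\le\mathbb{GS}_f^2$. For the same reason, $V_\alpha(S)\to\mathbb{GS}_f^2$ as $\alpha\to\infty$.

**Comparison with smooth sensitivity: a motivating example.** Consider two functions of $|S|$, with squared jump $\gamma^{-j}$ between sizes $j$ and $j+1$ for selected $j$ and no other jumps. The first jumps only at $j=k$, and has $V_\alpha(\emptyset)=1$. The second jumps at every $j\le k$, and has $V_\alpha(\emptyset)=1+k/\alpha$.

If $e^{-2t}>\gamma$, the first function has $\mathbb{SS}_t(\emptyset)\to\infty$ as $k\to\infty$. If $e^{-2t}\le\gamma$, the second has $\mathbb{SS}_t(\emptyset)=1$. So for no $t$ is $\mathbb{SS}_t^2$ within a constant factor of $V_\alpha$. Instabilities at different distances add up.

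### 4.2 A Lower Bound on Every Dataset

All proofs are in Appendix A.

**Theorem 4.3 (Lower bound).** Every $(\alpha,\varepsilon)$-RDP PTR mechanism satisfies, on every dataset $S$,
$$\mathbb E\exp\Big(\frac{\alpha(\alpha-1)V_\alpha(S)}{2\sigma^2}\Big)\le e^{(\alpha-1)\varepsilon}.$$
If $V_\alpha=\infty$, this means that $\sigma=\infty$ almost surely. Otherwise, for all $x>0$,
$$\mathbb E\,\sigma^2\ge\sigma_*^2(S),\qquad \Pr\Big[\sigma^2\le\frac{\sigma_*^2(S)}{1+x}\Big]\le e^{-x\Lambda}.$$

The bound holds even for a mechanism designed with the single dataset $S$ in mind.

### 4.3 A Matching Mechanism

> **Algorithm 1: PTR with a discounted bound**
>
> **Input:** dataset $S$, function $f$, discounted bound $V$, and a fixed distribution on $(0,\infty)$.
>
> 1. Draw $U$ from the fixed distribution.
> 2. Set $\sigma^2=cV(S)/U$.
> 3. Return $\sigma$ and $f(S)+\mathcal N(0,\sigma^2I_d)$.

**Theorem 4.4 (Upper bound).** Let $\Lambda\ge4$ and $a=\Lambda-\log\Lambda-1$. Let $U$ have distribution $g(u)\,du/u$, where
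$$g(u)\propto\begin{cases}(u/a)^a,&u\le a,\\ (a/u)\,e^{a-u},&u\ge a.\end{cases}$$
Then Algorithm 1 is $(\alpha,\varepsilon)$-RDP for every discounted bound $V$. On every dataset,
$$\mathbb E\,\sigma^2\le\frac{\Lambda}{\Lambda-\log\Lambda-2}\cdot\frac{\alpha V(S)}{2\varepsilon}.$$

Taking $V=V_\alpha$ answers our question: on every dataset, one mechanism is within a factor $1+O(\log\Lambda/\Lambda)$ of every competitor. The logarithm cannot be removed from the comparison with $\sigma_*^2$.

**Theorem 4.5 (The second-order term).** There is a real-valued $f$ with $\mathbb{GS}_f=1$ such that, for all $\alpha\ge2$ and $\varepsilon>0$, every $(\alpha,\varepsilon)$-RDP PTR mechanism has a dataset $S$ with
$$\mathbb E\,\sigma^2\ge\Big(1+\frac{\log\Lambda-17}{10\Lambda}\Big)\sigma_*^2(S).$$

**Remark 4.6.** **(1)** The exact replacement for the assumption of finite global sensitivity is $V_\alpha<\infty$. An $(\alpha,\varepsilon)$-RDP PTR mechanism that sometimes answers exists if and only if this holds. For $\Lambda<4$, run the mechanism for $\Lambda=4$ with probability $(e^\Lambda-1)/(e^4-1)$, and otherwise refuse.

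**(2)** Existing smooth bounds can be reused. If $B$ is a $t$-smooth bound and $\gamma e^{2t}<1$, then $V=B^2/(\alpha(1-\gamma e^{2t}))$ satisfies (1). For $e^{4t}=1/\gamma$, this gives $V\le2B^2$ in every dimension.

**(3)** Some lower bound on $\Lambda$ is needed in Theorem 4.4. For fixed $\alpha$ and $\varepsilon\to0$, no mechanism stays within a constant factor of $\sigma_*^2$ for all functions and datasets (Appendix A.3).

### 4.4 RDP at All Lower Orders

Composition and subsampling call for a whole RDP curve. A Gamma distribution provides one, and the resulting noise is multivariate Student.

**Theorem 4.7 (RDP curve).** Let $\rho>0$ and $a=\rho\alpha(\alpha-1)$. Let $U$ be Gamma distributed with shape $a$ and scale $1$. For $1<\beta<\alpha$, put $\theta=\frac{\beta(\beta-1)}{\alpha(\alpha-1)}$. Then Algorithm 1 is $(\beta,\varepsilon(\beta))$-RDP with
$$\varepsilon(\beta)=\frac a{\beta-1}\log\frac1{1-\theta}\le\frac{\rho\beta}{1-\beta^2/\alpha^2}.$$
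If $a>1$, then $\mathbb E\,\sigma^2=\frac a{a-1}\cdot\frac{V(S)}{2\rho}$.

This is exactly the curve of the same mechanism with the constant bound $V=\mathbb{GS}_f^2$. Letting $V$ depend on the data adds nothing to it.

### 4.5 Other Noise and Hidden Tests

An appendix of [WMW+22] asks whether it helps to hide the test. One could also use non-Gaussian noise. To cover both options, call a mechanism $f(S)+Z_S$ *isotropically $(\alpha,\varepsilon)$-RDP* if $Of(S)+Z_S$ is $(\alpha,\varepsilon)$-RDP for every orthogonal matrix $O$.

The law of $Z_S$ may depend on $S$ arbitrarily, and nothing else is published. This class contains every RDP mechanism with spherically symmetric noise. It also contains every RDP noise calibration that uses $f$ only through the distances $\ell(S,S')$.

**Theorem 4.8 (Arbitrary noise).** Let $d\ge3$, and let $f(S)+Z_S$ be isotropically $(\alpha,\varepsilon)$-RDP. For every $r>0$ and every walk $\pi$ from $S$ with total length $L=\sum_j\ell_j$,
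$$\Pr[\|Z_S\|\le r]\le\exp\left(\Lambda-\frac{c\,(d-2)\,v(\pi)}{(r+L)^2}\Big(1-\frac{2\alpha^3L^2}{(r+L)^2}\Big)\right). \tag{2}$$
Consequently, if $d\to\infty$ with $\alpha$, $\varepsilon$ and the distances $\ell(\cdot,\cdot)$ fixed, then on every dataset
$$\liminf_{d\to\infty}\frac{\mathbb E\|Z_S\|^2}{d}\ge\frac{\Lambda}{\Lambda+1}\,\sigma_*^2(S).$$

No bound on individual datasets can hold for all mechanisms, since a constant output is exact on some dataset. Nevertheless, no mechanism can improve the discount factor or the leading constant in general.

**Theorem 4.9 (Arbitrary mechanisms).** There are functions $f_d$ with values in $\mathbb R^d$ and global sensitivity $1$ with the following property. For every $\alpha>1$, $\varepsilon>0$ and integer $k\ge0$, and any $(\alpha,\varepsilon)$-RDP mechanisms $\mathcal M_d$,
$$\liminf_{d\to\infty}\ \sup_{S:\,V_\alpha(S)=\gamma^k}\frac{\mathbb E\|\mathcal M_d(S)-f_d(S)\|^2}{d}\ge\frac{\Lambda}{\Lambda+1}\cdot\frac{\alpha\gamma^k}{2\varepsilon}.$$

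## 5 Private and Robust SGD with Discounted Sensitivity

Let $S$ be a batch of gradients clipped to norm $R$, and let $F\ge1$. The aggregator $\mathrm{TSUM}_F$ of [GLV21, WMW+22] discards the $F$ gradients of largest norm and sums the rest. Ties are broken by a fixed order, and the sum is zero when $|S|\le F$. Let $n_1\ge n_2\ge\cdots$ be the norms in $S$, padded with zeros.

**Theorem 5.1.** For $f=\mathrm{TSUM}_F$,
$$V_\alpha(S)=\gamma^FR^2+\frac1\alpha\sum_{i=1}^F\gamma^{F-i}n_i^2 .$$

The optimal noise level therefore requires only sorting the $F$ largest norms. For training, one can apply Algorithm 1 with the Gamma distribution to each Poisson batch. The curve in Theorem 4.7 can then be passed to a general subsampling bound [ZW19] and composed over the iterations.

### 5.1 Evaluation

We evaluate the bounds for $R=1$, $\alpha=16$ and $\varepsilon=8$. This is the per-batch guarantee of the Gaussian mechanism with noise multiplier $1$. The batch has at least $F$ gradients, all of norm $0.1$. The entries are noise variances computed from the formulas.

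| $F$ | Global sensitivity | Bound of [WMW+22], at least | Theorem 4.4, at most | Theorem 4.3, at least |
|---|---|---|---|---|
| 32 | 1 | 0.317 | 0.144 | 0.135 |
| 64 | 1 | 0.188 | 0.0275 | 0.0259 |
| 128 | 1 | 0.104 | 0.0109 | 0.0102 |

The third column concerns the variance $\sigma_2^2$ used after a successful Laplace test with scale $b$ and threshold $b\log(1/(2\delta_0))$. For the RDP bound of [WMW+22] to be at most $\varepsilon$, one needs $\delta_0e^{c/\sigma_2^2}\le e^\Lambda$ and $1/b\le\varepsilon+\log2/(\alpha-1)$. For the test to pass with probability at least $1/2$, its threshold must be at most $F$. Together these give
$$c/\sigma_2^2\le\Lambda+\log2+F\Big(\varepsilon+\frac{\log2}{\alpha-1}\Big).$$

## 6 Conclusion and Limitation

Discounted sensitivity determines the least noise for PTR under RDP, for every function and dataset, with a leading constant that is sharp as $\Lambda$ grows. We do not determine the optimum for small $\Lambda$, or for a whole subsampled training run. The bounds for non-Gaussian noise need high dimension, and for a particular statistic a biased mechanism may do better. Computing $V_\alpha$ exactly may be hard in general, in which case any discounted bound still gives privacy. We have not run training experiments.

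## A Proofs and Discussion

### A.1 The Lower Bound for PTR

Fix an $(\alpha,\varepsilon)$-RDP PTR mechanism, and put $T=c/\sigma^2\in[0,\infty)$. Since $T$ is published, its laws on adjacent datasets are mutually absolutely continuous. They therefore all have positive densities $p_S$ with respect to one measure $\nu$. Integrating out the Gaussian release gives

$$E_\alpha(\mathcal M(S)\|\mathcal M(S'))=\int p_S(t)^\alpha p_{S'}(t)^{1-\alpha}e^{t\,\ell(S,S')^2}d\nu(t). \tag{A1}$$

For $S\sim S'$, this is at most $e^\Lambda$. The next lemma refines the Hölder argument behind probability preservation in [Mir17].

**Lemma A.1.** Fix a Borel set $A$, and for $x\ge0$ let $m_S(x)=e^{-\Lambda}\,\mathbb E_S[\mathbf 1_{T\in A}\,e^{xT}]$. For every walk $\pi=(S_0,\dots,S_k)$,
$$m_{S_0}\big(v(\pi)+\gamma^kx\big)\le m_{S_k}(x)^{\gamma^k}.$$

*Proof.* For $S\sim S'$ and $\ell=\ell(S,S')$,
$$p_S\,e^{t(\ell^2/\alpha+\gamma x)}=\big(p_S^\alpha p_{S'}^{1-\alpha}e^{t\ell^2}\big)^{1/\alpha}\big(p_{S'}e^{tx}\big)^\gamma .$$
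Integrate over $A$, and apply Hölder's inequality and (A1). Since $1/\alpha+\gamma=1$, we obtain $m_S(\ell^2/\alpha+\gamma x)\le m_{S'}(x)^\gamma$. Iterating along $\pi$ proves the lemma. ∎

*Proof of Theorem 4.3.* Take $A=[0,\infty)$ and $x=0$. Then $m_{S_k}(0)\le1$, so $\mathbb E_Se^{v(\pi)T}\le e^\Lambda$ for every walk from $S$. Monotone convergence gives the first claim.

Suppose $V_\alpha$ is finite, and put $U=TV_\alpha(S)=\Lambda\sigma_*^2(S)/\sigma^2$. We have shown that $\mathbb Ee^U\le e^\Lambda$, and Markov's inequality gives the tail bound. Jensen's inequality gives $\mathbb EU\le\Lambda$ and then $\mathbb E[1/U]\ge1/\Lambda$. ∎

### A.2 Privacy and Accuracy of Algorithm 1

Fix $S\sim S'$, and put $q=V(S')/V(S)$ and $y=\ell(S,S')^2/V(S)$. Applying (1) in both directions gives

$$0\le y\le\min\{1-(\alpha-1)(q-1),\ 1-\alpha(1-q)\}. \tag{A2}$$

So $(q,y)$ lies in the triangle with vertices $(\gamma,0)$, $(1,1)$ and $(1/\gamma,0)$.

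If $U$ has distribution $g(u)\,du/u$, then $T=U/V(S)$ has density $g(tV(S))$ with respect to $dt/t$. Compute as in (A1), now at order $\beta$, and substitute $u=tV(S)$. With $\theta=\frac{\beta(\beta-1)}{\alpha(\alpha-1)}$, this gives

$$E_\beta(\mathcal M(S)\|\mathcal M(S'))=\mathbb E\left[\Big(\frac{g(U)}{g(qU)}\Big)^{\beta-1}e^{\theta yU}\right]. \tag{A3}$$

*Proof of Theorem 4.4.* Let $C$ be the constant of proportionality in $g$. The interval $(0,a]$ has probability $C/a$, so $C\le a$. Hence
$$\mathbb Ee^U\le Ce^a\Big(\int_0^a(u/a)^a\frac{du}u+\int_a^\infty\frac{a\,du}{u^2}\Big)\le(a+1)e^a .$$
We bound (A3) at $\beta=\alpha$, where $\theta=1$.

**Case 1: $q\ge1$.** The function $ue^ug(u)$ is nondecreasing, so $g(u)/g(qu)\le qe^{(q-1)u}$. By (A2), $(\alpha-1)(q-1)+y\le1$ and $q^{\alpha-1}\le e$. Thus
$$E_\alpha\le e\,\mathbb Ee^U\le(a+1)e^{a+1}.$$

**Case 2: $q\le1$.** Put $x=\alpha(1-q)\in[0,1]$. The function $u^{-a}g(u)$ is nonincreasing, so $g(u)/g(qu)\le q^{-a}$. Since $q\ge\gamma$,
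$$(\alpha-1)\log(1/q)\le(\alpha-1)(1-q)/q\le x.$$
Also $y\le1-x$ by (A2). Jensen's inequality now gives
$$E_\alpha\le e^{ax}(\mathbb Ee^U)^{1-x}\le(a+1)e^a.$$

In both cases $E_\alpha\le(a+1)e^{a+1}=(1-\log\Lambda/\Lambda)e^\Lambda\le e^\Lambda$, which proves privacy.

For accuracy, note that $a>1$ and that $\Pr[U\le sa]\le s^a$ for $0\le s\le1$. So $U/a$ stochastically dominates a $\mathrm{Beta}(a,1)$ variable, and $\mathbb E[1/U]\le1/(a-1)$. Therefore $\mathbb E\sigma^2\le cV(S)/(a-1)$, as claimed. ∎

*Proof of Theorem 4.7.* Here $g(u)=u^ae^{-u}/\Gamma(a)$. Put $p_1=\frac{\beta-1}{\alpha-1}$ and $p_2=\frac{\beta-1}\alpha$, so that $(1-p_1)(1+p_2)=1-\theta$.

The affine function $\beta-(\beta-1)q-\theta y$ takes the positive values $1+p_2$, $1-\theta$ and $1-p_1$ at the three vertices. So the integral (A3) converges on the whole triangle and equals $\Phi(q,y)^{-a}$, where
$$\Phi(q,y)=q^{\beta-1}\big(\beta-(\beta-1)q-\theta y\big).$$
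Since $\log\Phi$ is concave, $\Phi$ is minimized at a vertex. We have $\Phi(1,1)=1-\theta$. From $e^{-1/(\alpha-1)}\le\gamma\le e^{-1/\alpha}$ we get
$$\Phi(\gamma,0)\ge e^{-p_1}(1+p_2)\ge1-\theta,\qquad \Phi(1/\gamma,0)\ge e^{p_2}(1-p_1)\ge1-\theta .$$
Thus $E_\beta\le(1-\theta)^{-a}$. The remaining claims follow from $-\log(1-\theta)\le\theta/(1-\theta)$, $\theta\le\beta^2/\alpha^2$ and $\mathbb E[1/U]=1/(a-1)$. ∎

### A.3 The Second-Order Term

*Proof of Theorem 4.5.* Let the records lie in $[0,1]$. Define $f(S)$ as the most frequent record multiplied by its lead, where the lead is the largest multiplicity minus the second largest. Set $f(S)=0$ if $S$ is empty or there is a tie. One step changes the lead by at most $1$, and the leader can change only through a tie. Hence $\mathbb{GS}_f=1$.

Let $S_x$ consist of $k$ copies of $x$. The first $k$ steps of any walk from $S_x$ have length at most $x$, and later steps have length at most $1$. Deleting all the records and then adding copies of $1$ attains these bounds. So

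$$V_\alpha(S_x)=(1-\gamma^k)x^2+\gamma^k,\qquad V_\alpha(\emptyset)=1. \tag{A4}$$

Take $k=\lceil\alpha-1\rceil$. For $\alpha\ge2$ we have $1/4\le\gamma^k\le1/2$, so $V_\alpha(S_x)$ takes every value in $[1/2,1]$.

Suppose that for some $0\le z<\Lambda$ a mechanism has $\mathbb E\sigma^2\le cV_\alpha(S)/(\Lambda-z)$ on all datasets. Put $w=2z+2$. The variable $U=TV_\alpha(S)$ satisfies $\mathbb EU\ge\Lambda-z$ by Jensen's inequality, and $\mathbb Ee^{U-\Lambda}\le1$ by Theorem 4.3. Hence $\mathbb E(U-\Lambda)_+\le1$ and $\mathbb E(\Lambda-U)_+\le z+1$. Markov's inequality gives

$$\Pr[|U-\Lambda|\le w]\ge1-\tfrac12-e^{-2}\ge\tfrac13 . \tag{A5}$$

For integers $0\le i\le\Lambda/(5w)$, define $v_i\in[1/2,1]$ by $\Lambda/v_i=\Lambda+5wi$. There are $N\ge\Lambda/(5w)$ such indices. The intervals $A_i=\{t:|tv_i-\Lambda|\le w\}$ have centers $5w$ apart and radii at most $2w$, so they are disjoint.

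Since $\mathbb E_\emptyset e^T\le e^\Lambda$, some $i$ has $\mathbb E_\emptyset[\mathbf 1_{T\in A_i}e^T]\le e^\Lambda/N$. Choose $x$ with $V_\alpha(S_x)=v_i$. Apply Lemma A.1 with $A=A_i$ to the deletion walk from $S_x$ to $\emptyset$. Together with (A5), this gives
$$\tfrac13e^{-w}\le m_{S_x}(v_i)\le m_\emptyset(1)^{\gamma^k}\le N^{-1/4}.$$
Therefore $\Lambda\le405\,we^{4w}\le405\,e^{5w}$, which forces $z>(\log\Lambda-17)/10$.

If $\log\Lambda\ge17$, the supposition thus fails for $z=(\log\Lambda-17)/10$, and the theorem follows from $\Lambda/(\Lambda-z)\ge1+z/\Lambda$. If $\log\Lambda<17$, it follows from Theorem 4.3. ∎

**Discussion: small $\Lambda$.** Use the same function, and let $S$ consist of $k=\lfloor(8\varepsilon)^{-1/2}\rfloor$ copies of $0$. By (A4), $V_\alpha(S)=\gamma^k$. On the empty dataset $\mathbb ET\le\Lambda$, so $\sigma^2\ge\alpha/(4\varepsilon)$ with probability at least $1/2$. By Pinsker's inequality, the same event has probability at least $1/2-k\sqrt{\varepsilon/2}\ge1/4$ on $S$. Hence $\mathbb E_S\sigma^2\ge\gamma^{-k}\sigma_*^2(S)/8$, which proves Remark 4.6(3).

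### A.4 Arbitrary Noise

We allow noise to take values in the one-point compactification $\mathbb R^d\cup\{\infty\}$, with translations fixing $\infty$.

**Lemma A.2.** Let $d\ge3$, $r>0$ and $\ell\ge0$. Suppose $D_\alpha(Z\,\|\,Z'+\ell\mathbf u)\le\varepsilon$ for every unit vector $\mathbf u$. Then for $0\le b\le\ell/(r+\ell)$,
$$\Pr[\|Z\|\le r]\le\big(e^{\varepsilon-\kappa}\Pr[\|Z'\|\le r+\ell]\big)^\gamma,\qquad \kappa=\frac{\alpha(d-2)b^2}2(1-2\alpha^3b^2).$$

*Proof.* For every measurable $H\ge0$, Hölder's inequality gives

$$\mathbb EH(Z)^\gamma\le\big(e^\varepsilon\,\mathbb EH(Z'+\ell\mathbf u)\big)^\gamma. \tag{A6}$$

If $\kappa\le0$, take $H$ to be the indicator of the ball of radius $r$. So assume $b>0$ and $2\alpha^3b^2<1$. Then $Z$ has no atom at $0$, since otherwise $Z'$ would have an atom at every point $-\ell\mathbf u$.

For $z\ne0$, define $\psi_{\mathbf u}(z)=\operatorname{artanh}(\langle z,\mathbf u\rangle/\|z\|)$. If $z$ is not parallel to $\mathbf u$, then $\frac d{dt}\psi_{\mathbf u}(z+t\mathbf u)=1/\|z+t\mathbf u\|$. For such $z$, it follows that

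$$\|z+\ell\mathbf u\|\le r\quad\Longrightarrow\quad\|z\|\le r+\ell\ \text{ and }\ \psi_{\mathbf u}(z+\ell\mathbf u)\ge\psi_{\mathbf u}(z)+b. \tag{A7}$$

Now let $\mathbf u$ be uniform on the sphere, and put $n=d-1$. For fixed $z\ne0$, the variable $(1+\langle z,\mathbf u\rangle/\|z\|)/2$ is $\mathrm{Beta}(n/2,n/2)$. The Beta integral and Euler's product formula give, for $0\le s<n$,
$$K(s):=\log\mathbb Ee^{-s\psi_{\mathbf u}(z)}=\log\frac{\Gamma(\frac{n+s}2)\Gamma(\frac{n-s}2)}{\Gamma(\frac n2)^2}=-\sum_{i\ge0}\log\Big(1-\frac{s^2}{(n+2i)^2}\Big).$$
Consequently,
$$hs^2\le K(s)\le\frac{hs^2}{1-s^2/n^2},\qquad\text{where } h=\sum_{i\ge0}\frac1{(n+2i)^2}\le\frac1{2(d-2)}.$$

Apply (A6) with $H(z)=\mathbf 1_{0<\|z\|\le r}\,e^{-s\psi_{\mathbf u}(z)}$. The event $Z'=0$ contributes nothing, because $\psi_{\mathbf u}(\ell\mathbf u)=+\infty$. Averaging over $\mathbf u$, and using (A7) and the concavity of $x^\gamma$, gives
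$$\Pr[\|Z\|\le r]\,e^{K(\gamma s)}\le\big(e^{\varepsilon-sb+K(s)}\Pr[\|Z'\|\le r+\ell]\big)^\gamma .$$
Choose $s=\alpha b(d-2)$. Then $s^2/n^2\le\alpha^2b^2\le1/2$, so
$$sb-K(s)+\frac{K(\gamma s)}\gamma\ge sb-\frac{s^2}{2(d-2)}\Big(\frac1\alpha+2\alpha^2b^2\Big)=\kappa .\qquad∎$$

*Proof of Theorem 4.8.* Isotropic privacy gives $D_\alpha(Z_{S_j}\|Z_{S_{j+1}}+\ell_j\mathbf u)\le\varepsilon$ for all unit vectors $\mathbf u$. Apply Lemma A.2 at step $j$ with radius $r+\sum_{i<j}\ell_i$ and $b=\ell_j/(r+L)$, and call the resulting constant $\kappa_j$. Chaining these inequalities gives
$$\log\Pr[\|Z_S\|\le r]\le\sum_j\gamma^{j+1}(\varepsilon-\kappa_j).$$
Now (2) follows from $\sum_j\gamma^{j+1}\le\alpha-1$, $\gamma\alpha/2=c/\alpha$ and $\ell_j\le L$.

Put $r=\sqrt{dx}$ and let $d\to\infty$. The right side of (2) tends to $e^{\Lambda-cv(\pi)/x}$. Let $X$ be a standard exponential variable. By Fatou's lemma and Jensen's inequality,
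$$\liminf_d\frac{\mathbb E\|Z_S\|^2}d\ge\int_0^\infty\big(1-e^{\Lambda-cv(\pi)/x}\big)_+dx=\mathbb E\frac{cv(\pi)}{\Lambda+X}\ge\frac{cv(\pi)}{\Lambda+1}.$$
Take the supremum over $\pi$. ∎

### A.5 Arbitrary Mechanisms

*Proof of Theorem 4.9.* Each record is labeled as either a *shift*, which is a unit vector, or an *anchor*, which is any point of $\mathbb R^d$. Let $x(S)$ be the sum of the shifts in $S$, and define the regularized geometric median
$$f_d(S)=\arg\min_y\ \tfrac12\|y-x(S)\|^2+\sum_{\text{anchors }p\in S}\|y-p\| .$$
The objective is $1$-strongly convex, and one record changes it by a $1$-Lipschitz function. So the global sensitivity is at most $1$, and adding a shift to a dataset without anchors attains it.

For a multiset $A$ of shifts, let $A^{(j)}$ consist of $A$ and $j$ anchors at $x(A)$. Make at most $k$ changes to $A^{(k)}$, of which $i$ remove original anchors. The remaining original anchors contribute the ball of radius $k-i$ to the subdifferential at $x(A)$. The other terms have a subgradient there of norm at most $k-i$. So the minimizer is still $x(A)$, and $V_\alpha(A^{(k)})\le\gamma^k$. Removing the anchors and then adding shifts shows equality.

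We now reduce $\mathcal M_d$ to additive noise by averaging over translations, as in the Hunt–Stein argument. Fix $d$ and a dense sequence $\mathbf u_1,\mathbf u_2,\dots$ of distinct unit vectors. Let $A_N$ contain each of $\mathbf u_1,\dots,\mathbf u_N$ with an independent multiplicity uniform on $\{1,\dots,N\}$. For $0\le j\le k$, put
$$Z_{N,j}=\mathcal M_d\big(A_N^{(k-j)}\big)-x(A_N).$$

The moment $E_\alpha$ is jointly convex, so privacy survives averaging over $A_N$. Thus $D_\alpha(Z_{N,j}\|Z_{N,j+1})\le\varepsilon$ for $j<k$. For $i\le N$, we also have
$$D_\alpha\big(Z_{N,k}\,\big\|\,\mathcal M_d(A_N\cup\{\mathbf u_i\})-x(A_N)\big)\le\varepsilon .$$
The laws of $A_N$ and $A_N\cup\{\mathbf u_i\}$ are at total variation distance $1/N$. So the second argument is within total variation distance $1/N$ of $Z_{N,k}+\mathbf u_i$.

Pass to a subsequence on which every $Z_{N,j}$ converges weakly to some $Z_j$ in the compact space $\mathbb R^d\cup\{\infty\}$. On a Polish space, $D_\alpha$ is jointly lower semicontinuous under weak convergence [vEH14, Theorem 19]. Hence
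$$D_\alpha(Z_j\|Z_{j+1})\le\varepsilon\quad(j<k),\qquad D_\alpha(Z_k\|Z_k+\mathbf u)\le\varepsilon .$$
The second bound holds first for every $\mathbf u_i$, and then for every unit vector by density and lower semicontinuity. Weak convergence also gives
$$\mathbb E\|Z_0\|^2\le\sup_A\mathbb E\big\|\mathcal M_d(A^{(k)})-f_d(A^{(k)})\big\|^2 .$$

Set $Z_j=Z_k$ for $j>k$. Put $\ell_j=0$ for $j<k$ and $\ell_j=1$ for $j\ge k$. The proof of Theorem 4.8 uses only the bounds $D_\alpha(Z_j\|Z_{j+1}+\ell_j\mathbf u)\le\varepsilon$, so it applies to every initial segment of this sequence. The values of these segments tend to $\gamma^k$, which proves the theorem. ∎

### A.6 Discounted Sensitivity of the Trimmed Sum

*Proof of Theorem 5.1.* The bounds on individual steps are the local sensitivities computed in [WMW+22]. We rederive them and check that one walk attains them all.

Let $S'=S\cup\{x\}$. The retained gradients of $S'$ are those of $S$ together with at most one more. Its norm is at most $n_{F+1}(S')\le\min\{n_F(S),n_F(S')\}$. If $\|x\|=R$, the step has length exactly $n_F(S)$.

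Put $n_i=R$ for $i\le0$. Along any walk from $S$ we then have $\ell_j\le n_F(S_j)\le n_{F-j}(S)$. Equality holds throughout when every step adds a gradient of norm $R$. Hence
$$V_\alpha(S)=\frac1\alpha\sum_{j\ge0}\gamma^jn_{F-j}(S)^2,$$
which is the stated formula. ∎
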